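\documentclass[11pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\it}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{as}{Assumption}

\def\E{{\rm E}}
\def\P{{\rm P}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\ep{\varepsilon}
\def\nb{\bar{n}}
\def\ind{\mathbf{1}}
\def\cB{\mathcal{B}}
\def\cK{\mathcal{K}}
\def\re{{\rm Re}\,}
\def\im{{\rm Im}\,}
\def\dist{{\rm dist}}

\title{{\bf Limits to the Coverage Accuracy of Empirical Bayes Intervals for Finite Population Poverty Measures}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\vspace{-1.2cm}\noindent
{\bf Abstract.}\ \
Empirical Bayes intervals for poverty measures under the transformed nested error model can be calibrated so that their coverage error decreases faster than $m^{-1}$, where $m$ is the number of areas.
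We ask how far this can go when the poverty line and the size of the target area are fixed, and coverage is evaluated given the sample from that area.
We first show that exact coverage destroys the interval.
If no other area has a larger sample, an exact interval for any poverty measure must contain, with probability equal to the nominal level, the value at which nobody outside the sample is poor.
For the poverty rate, we then show that any interval converging to the Bayes interval has coverage error at least $e^{-Cm}$, provided that the area has at least $2\nb+2$ units, where $\nb$ is the largest sample size.
Both results allow randomization and hold even if the transformation is known.
They are proved by continuing the coverage probability to negative values of the variance component.
The exponential order is sharp: in designs with recurring covariate values, a randomized interval attains error $O(e^{-cm})$ even if the transformation is completely unknown.


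\section{Introduction}\label{sec:intro}

Poverty mapping commonly rests on the nested error regression model (Battese et al., 1988), fitted to transformed incomes as in Molina and Rao (2010).
Let $Y_{ij}$ be the income of unit $j$ in area $i$, for $i=0,1,\ldots,m$.
The model is
\begin{equation}\label{model}
H(Y_{ij})=x_{ij}^{\top}\beta+v_i+\ep_{ij},\qquad v_i\sim N(0,\tau^2),\qquad \ep_{ij}\sim N(0,\sigma^2),
\end{equation}
where $H$ is an increasing transformation, $x_{ij}$ is a known $p$-vector whose first component is one, and all $v_i$ and $\ep_{ij}$ are independent.
We take area $0$, which has $N$ units, as the area of interest.
A typical target is the FGT measure (Foster et al., 1984)
\begin{equation}\label{FGT}
\mu=\frac1N\sum_{j=1}^{N}\Big(\frac{z-Y_{0j}}{z}\Big)^{s}\ind\{Y_{0j}<z\},
\end{equation}
where $z$ is the poverty line.
It is the poverty rate for $s=0$ and the poverty gap for $s=1$.

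Sugasawa and Kubokawa (2017) estimated $H$ within a parametric family and formed an empirical Bayes interval from the conditional quantiles of $\mu$ given the sample $y_0$ from the area.
For bounded area sizes, they gave the coverage error as $O(m^{-1})$ for the plug-in interval and as $o(m^{-1})$ after bootstrap calibration.
Cho and Berg (2022) proposed another calibration for nonlinear parameters.
For mixed effects, the error has been reduced to $O(m^{-3/2})$ by Chatterjee et al. (2008) and Yoshimori and Lahiri (2014), and to $O(m^{-2})$ and beyond by Hall and Maiti (2006); see also Beran (1990).
It is natural to ask where these improvements end, and in particular whether the error can be removed altogether.

Existing results do not answer this question.
Finite-sample guarantees are available for other criteria, namely coverage given the true area mean (Burris and Hoff, 2020), coverage of a single new unit (Bersson and Hoff, 2022) and coverage on average over areas (Zhang and Tuoto, 2026).
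The lower bounds on coverage error of Hall and Jing (1995), Calonico et al. (2022) and, for empirical Bayes intervals, Xie (2026) are taken over nonparametric classes.
We know of no lower bound for a parametric small area model.

In this paper we show that poverty measures of a finite population meet an obstruction of their own.
It is present even if only the intercept and $\tau^2$ are unknown, and even if they are confined to an arbitrarily small open set.
Suppose that no other area has a larger sample than area $0$, and that an interval has coverage exactly $1-\alpha$ given $y_0$.
We prove that, however poor the area is, the interval must contain with probability $1-\alpha$ the value that $\mu$ would take if no non-sampled unit were poor.
It suffices that coverage be exact given the single event that all incomes sampled in the area are below some bound, and this event may have probability arbitrarily close to one.
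A weaker constraint holds for unequal sample sizes.

For the poverty rate we obtain the order of the best possible error.
If $N\geq 2\nb+2$, where $\nb$ is the largest sample size, every interval that converges to the Bayes interval has conditional coverage error at least $e^{-Cm}$.
Conversely, when covariate values recur across areas, the error $O(e^{-cm})$ is attainable, both conditionally and unconditionally, with no parametric family for $H$.
Conditional coverage is a standard criterion for empirical Bayes intervals (Carlin and Gelfand, 1990), and it is the property that defines the Bayes interval.
It coincides with the unconditional coverage studied by Sugasawa and Kubokawa (2017) when area $0$ has no sample.
For a sampled area, we bound the unconditional error from below only for a restricted class of intervals.

The lower bounds come from one observation.
The covariance matrix of $\nu$ units in an area remains positive definite for $\tau^2>-\sigma^2/\nu$.
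Hence the distribution of the data can be continued analytically down to $\tau^2=-\sigma^2/\nb$, whereas that of the population of area $0$ becomes singular earlier, at $-\sigma^2/N$.
No function of the data can cancel this singularity.
Analytic continuation in a nuisance parameter goes back to the work of Linnik (1968) on the Behrens--Fisher problem, and the branching of orthant probabilities that we use is akin to that of the volume of a spherical simplex (Aomoto, 1977).
For the upper bound we borrow the device of estimating a polynomial approximation without bias (Lepski et al., 1999; Cai and Low, 2011).
A related link between analyticity and exponential accuracy appears in Nacu and Peres (2005).

Section \ref{sec:exact} treats exact coverage for general poverty measures.
Section \ref{sec:rate} gives the lower and upper bounds for the poverty rate, followed by an example.
Section \ref{sec:conc} discusses what remains open, and the Appendix contains the proofs.


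\section{Exactly Calibrated Intervals}\label{sec:exact}

\subsection{Setting}

Throughout, $H$ is an increasing bijection from an open interval $\mathcal{Y}$ onto $\R$, the poverty line $z\in\mathcal{Y}$ is fixed, $m\geq1$ and $0<\alpha<1$.
We observe the first $n\geq0$ units of area $0$ and the first $n_i\geq1$ units of area $i\geq1$, and write $y_0,y_1,\ldots,y_m$ for the samples.
Thus area $0$ has $r=N-n$ non-sampled units.
The numbers $N$ and $n$ and the covariates of area $0$ do not change with $m$.

\begin{as}\label{as:size}
(Sample sizes) There is a fixed integer $\nb<N$ such that $n,n_1,\ldots,n_m\leq\nb$.
\end{as}

We put $d=\nb-n$, so that $0\leq d<r$.
One can take $d=0$ whenever no other area has a larger sample than area $0$, and in particular in a balanced design.

By an interval we mean any set $I\subset\R$ that depends measurably on $y_0,\ldots,y_m$ and on an independent randomization.
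It may be empty, and the lower bounds do not require it to be connected.
Probabilities given $y_0=y$ are defined by substituting $y$ in $I$ and using the usual conditional normal distribution for the non-sampled units.

For the lower bounds we fix $H$, $\sigma^2$ and all regression coefficients except the intercept $\beta_1$, and we allow $I$ to depend on them.
The remaining parameters are
$$
b=\beta_1/\sigma,\qquad t=\tau^2/\sigma^2 .
$$
Let $U$ be any nonempty open subset of $\R\times(0,\infty)$.
An interval that is accurate on an open set of the full parameter is accurate on such a set $U$.
Our lower bounds therefore apply to every family of transformations and every method of estimation.

\subsection{Exact coverage for general poverty measures}

We call $\mu$ a poverty measure if it is a measurable function of $\min(Y_{0j},z)$, $j=1,\ldots,N$.
This is the focus axiom, which says that the incomes of the non-poor do not matter.
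It holds for (\ref{FGT}) and also for non-additive measures such as that of Sen (1976).

For a set $R$ of non-sampled units of area $0$, let $\mu[R]$ be the value of $\mu$ after the incomes of all non-sampled units outside $R$ have been replaced by $z$.
Then $\mu^{\circ}=\mu[\emptyset]$ is the observable value that $\mu$ would take if no non-sampled unit were poor.
For a set $S$ of non-sampled units, define
\begin{equation}\label{DS}
D_S=\sum_{R\subset S}(-1)^{|S|-|R|}\ind\{\mu[R]\in I\}.
\end{equation}
By M\"obius inversion, $\ind\{\mu\in I\}=\sum_SD_S$.
We may regard $D_S$ as the joint effect of the units in $S$ on coverage.

Let $\cB$ be a conditioning event of one of two kinds.
Either $\cB=\{y_0=y\}$ for a fixed $y$, or $\cB=\{y_0\in B\}$ has positive probability and $B\subset(-\infty,\bar{z}]^n$ for some $\bar{z}\in\mathcal{Y}$.
If $n=0$, then $\cB$ is the sure event.

\begin{thm}\label{thm:exact}
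Let Assumption \ref{as:size} hold and let $\mu$ be a poverty measure.
Suppose that $\P(\mu\in I\mid\cB)=1-\alpha$ for all $(b,t)\in U$.
Then, for all $b\in\R$ and $t>0$,
\begin{equation}\label{ident}
\sum_{|S|\leq d}\E[D_S\mid\cB]=1-\alpha .
\end{equation}
In particular, if $d=0$, then $\P(\mu^{\circ}\in I\mid\cB)=1-\alpha$.
For general $d$,
\begin{equation}\label{gen}
\P\big(\mu[R]\in I\text{ for some }R\text{ with }|R|\leq d\mid\cB\big)\geq(1-\alpha)\Big/\sum_{\ell=0}^{d}2^{\ell}\binom{r}{\ell}.
\end{equation}
\end{thm}

When $d=0$, an exact interval thus covers $\mu^{\circ}$ just as often as it covers the true value.
To interpret (\ref{gen}), take an FGT measure with positive incomes, so that $\mu[R]\leq\mu^{\circ}+|R|/N$.
The lower limit of an exact interval is then at most $\mu^{\circ}+d/N$ with a probability that is bounded away from zero uniformly in $m$.
It cannot converge to a Bayes lower limit that exceeds this value on $\cB$.

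\subsection{Role of the conditions}

Some restriction on $\cB$ is needed when $n\geq1$.
Suppose that the units of area $0$ share one covariate vector and that $\mu$ is the poverty rate.
Given $\mu$, the number of sampled poor is hypergeometric.
Inverting equal-tailed randomized tests, in the manner of Stevens (1950), gives an interval with exact unconditional coverage.
If $\binom{N}{n}>2/\alpha$, this interval excludes $\mu^{\circ}$ whenever all sampled units are poor, so that $\P(\mu^{\circ}\in I)\to0$ as $b\to-\infty$.
It borrows no strength from the other areas.

The condition $\nb<N$ also matters.
If $n=0$, all covariate vectors are equal and $n_i\geq N$ for all $i\geq1$, then $\mu$ is exchangeable with the same measure computed from $N$ sampled units in each other area.
Randomized conformal prediction (Vovk et al., 2005) then gives exact intervals from the order statistics of these values.


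\section{Optimal Coverage Error for the Poverty Rate}\label{sec:rate}

\subsection{Lower bound}

Let $\mu$ now be the poverty rate.
Then $\mu=\mu^{\circ}+K/N$, where $K$ is the number of non-sampled poor in area $0$, and we identify $I$ with a subset of $\{0,\ldots,r\}$.
For a fixed $y$, put
$$
p_k=\P(K=k\mid y_0=y),\qquad \pi_k=\P(k\in I\mid y_0=y),\qquad k=0,\ldots,r .
$$
Since $K$ and $I$ are independent given $y_0$, the conditional coverage is $\sum_k\pi_kp_k$.
Its error is
$$
\Delta(I)=\sup_{(b,t)\in U}\big|\P(K\in I\mid y_0=y)-(1-\alpha)\big| .
$$

Because $K$ is discrete, even the Bayes interval generally needs randomization at its ends to have level $1-\alpha$.
Let $\pi_k^B$ be the fraction of the segment $[p_0+\cdots+p_{k-1},\ p_0+\cdots+p_k]$ that lies in $[\alpha/2,1-\alpha/2]$.
With $V$ uniform on $(0,1)$, the equal-tailed Bayes interval is
\begin{equation}\label{Bayes}
I^B=\{k:\pi_k^B>V\},
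\end{equation}
and it satisfies $\sum_k\pi_k^Bp_k=1-\alpha$.

For $\pi=(\pi_0,\ldots,\pi_r)$, let $\dist_d(\pi)$ be the infimum of $\max_k|\pi_k-f(k)|$ over polynomials $f$ of degree at most $d$.

\begin{thm}\label{thm:lower}
Let Assumption \ref{as:size} hold, and fix $y$, $U$ and $(b_0,t_0)\in\R\times(0,\infty)$.
There are constants $C,\gamma>0$ such that every interval satisfies, at $(b_0,t_0)$,
$$
\dist_d(\pi)\leq e^{Cm}\Delta(I)^{\gamma}.
$$
If $d=0$, then also $\max_k|\pi_k-(1-\alpha)|\leq e^{Cm}\Delta(I)^{\gamma}$.
The constants do not depend on $m$, on $I$, or on the sample sizes and covariates of areas $1,\ldots,m$.
\end{thm}

For $d=0$, an exact interval therefore includes every possible value with the same probability $1-\alpha$.
In this respect it is no better than the trivial rule, which reports the whole range with probability $1-\alpha$ and the empty set otherwise.
Theorem \ref{thm:lower} says that this remains nearly true when the error is below $e^{-C'm}$ for a large constant $C'$.
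The Bayes interval behaves differently, which gives the following bound.

\begin{cor}\label{cor:lower}
Let Assumption \ref{as:size} hold with $N\geq2\nb+2$.
Suppose that intervals $I_m$ satisfy $\pi_k\to\pi_k^B$ for all $k$ at one parameter value, as $m\to\infty$.
Then $\Delta(I_m)\geq e^{-Cm}$ for some $C$ and all large $m$.
\end{cor}

For $n=0$ this is a bound on the unconditional error.
The same argument reaches the unconditional error in a sampled area if the interval uses $y_0$ only through the direct estimator.

\begin{cor}\label{cor:uncond}
Let Assumption \ref{as:size} hold, let the units of area $0$ share one covariate vector, and let intervals $I_m$ for $\mu$ depend on $y_0$ only through the number of sampled poor.
Suppose that, at one point of $U$, $\P(\mu\in I_m\mid N\mu=k)\to0$ for more than $\nb$ values of $k\in\{0,\ldots,N\}$.
Then $\sup_U|\P(\mu\in I_m)-(1-\alpha)|\geq e^{-Cm}$ for some $C$ and all large $m$.
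\end{cor}

The hypothesis describes intervals that shrink strongly enough never to reach some of the extreme values of $\mu$.

\subsection{Intervals attaining the exponential order}

We next show that the order in Corollary \ref{cor:lower} cannot be improved.
All of $H$, $\beta$, $\sigma^2>0$ and $\tau^2\geq0$ are now unknown, and $H$ is not restricted to a parametric family.

\begin{as}\label{as:design}
(Recurring covariate values) There are $c_0>0$, linearly independent vectors $\xi_1,\ldots,\xi_p$, and vectors $\xi,\xi'$ such that, for all large $m$:
\begin{itemize}
\item[1.] each $\xi_l$ is the covariate vector of a sampled unit in at least $c_0m$ of areas $1,\ldots,m$;
\item[2.] at least $c_0m$ of areas $1,\ldots,m$ have two sampled units with covariate vectors $\xi$ and $\xi'$.
\end{itemize}
\end{as}

This is natural for categorical covariates.
The variable $\{H(Y_{ij})-H(z)\}/\sqrt{\sigma^2+\tau^2}$ has mean $x_{ij}^{\top}\beta^{\ast}$ for some $\beta^{\ast}$, variance one, and correlation $\rho=\tau^2/(\sigma^2+\tau^2)$ within areas.
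Let $y^{\ast}\in\R^n$ be $y$ on this scale.
The probabilities $p_k$ depend on $H$, $y$ and the parameters only through
$$
\psi=(\beta^{\ast},\rho,y^{\ast})\in\Psi=\R^p\times(-1/N,1)\times\R^n ,
$$
and $\psi$ can be recovered from finitely many probabilities of events observed in the other areas.
We plug the frequencies of these events into (\ref{Bayes}), and estimate the coverage of the resulting interval with exponentially small bias.
The estimated discrepancy is then removed by reporting the whole range or the empty set with a probability of order $m^{-1/2}$.
The details are in Appendix A5.

\begin{thm}\label{thm:upper}
Let Assumptions \ref{as:size} and \ref{as:design} hold, and let $\cK\subset\Psi$ be compact.
There are randomized intervals $I_m$ and constants $C,c>0$, depending on $\cK$, such that
\begin{equation}\label{up1}
\big|\P(K\in I_m\mid y_0=y)-(1-\alpha)\big|\leq Ce^{-cm}
\end{equation}
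for all $H,\beta,\sigma^2,\tau^2$ and $y$, and
\begin{equation}\label{up2}
\P(I_m\neq I^B\mid y_0=y)\leq Cm^{-1/2}\qquad\text{whenever }\psi\in\cK ,
\end{equation}
where $I_m$ and $I^B$ use the same variable $V$.
\end{thm}

Averaging (\ref{up1}) over $y$ gives the same bound for the unconditional error, uniformly over all transformations.
When Assumption \ref{as:design} holds and $N\geq2\nb+2$, Corollary \ref{cor:lower} and Theorem \ref{thm:upper} show that the best conditional error among intervals converging to the Bayes interval lies between $e^{-Cm}$ and $e^{-cm}$ for large $m$.
Knowing the transformation can affect only the constant in the exponent.

\subsection{Example: a simulation design}

In the simulations of Sugasawa and Kubokawa (2017), the areas have $200$ or $400$ units and the sample sizes range from $10$ to $50$, so that $N\geq2\nb+2$.
The covariates are Bernoulli draws, so Assumption \ref{as:design} holds almost surely as areas are added.
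Consider an area with $N=200$ and $n=50$, for which $d=0$, and treat the poverty line as fixed.

By Theorem \ref{thm:lower}, a $95\%$ interval for the poverty rate with exact conditional coverage contains on average $95\%$ of the $151$ possible values.
Whatever the number of areas, its expected length is at least
$$
(0.95\times151-1)/200>0.71 .
$$
For comparison, their Table 4 reports an average length of $0.151$ for the bootstrap calibrated interval in such areas, with the line set at $0.6$ times the median income.
For the poverty gap, Theorem \ref{thm:exact} shows that an exact interval extends down to the smallest value compatible with the sample at least $95\%$ of the time.


\section{Conclusions and Discussion}\label{sec:conc}

We have shown that the calibration of empirical Bayes intervals for poverty measures has a limit.
In an area with the largest sample, exact conditional coverage leaves the lower limit uninformative.
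For the poverty rate, under the conditions of Section \ref{sec:rate}, the best conditional error compatible with convergence to the Bayes interval is exponential in $m$.
These results concern equality with the nominal level, and they do not rule out informative conservative intervals.

The area size $N$ is fixed throughout, and we have not matched the constants $C$ and $c$ or followed their dependence on $N$.
The intervals of Theorem \ref{thm:upper} serve to establish sharpness, and we do not recommend them for moderate $m$.

Three questions remain open.
The first is the order of the best error for the poverty gap, for which we have treated only exact coverage.
The second is whether Theorem \ref{thm:upper} extends to continuous covariates.
The third is whether an interval that uses all of $y_0$ can converge to the Bayes interval and have exact unconditional coverage in a sampled area.


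\vspace{0.8cm}
\begin{center}
{\bf Appendix}
\end{center}

\noindent
{\bf A1. Analytic continuation.}\ \ \
In A1--A4 we put $X_{ij}=H(Y_{ij})/\sigma$ and $h=H(z)/\sigma$.
Any $\nu$ of the variables $X_{ij}$ in one area are jointly normal with means $a_{ij}+b$, for known constants $a_{ij}$, variances $1+t$ and covariances $t$.
This is a proper distribution for every $t>-1/\nu$, and we use it to define probabilities involving these units when $t$ is negative.
The average of the $\nu$ variables has variance $t+1/\nu$.
It is independent of their deviations from the average, whose distribution is free of $(b,t)$.

Given $y_0=y$, a set $S$ of $\ell\geq1$ non-sampled units has the same structure.
The deviations have the same distribution as before, and the independent average has mean and variance
\begin{equation}\label{cond}
\theta_S=\bar{a}_S+\frac{b+te_y}{1+nt},\qquad w_{\ell}=\frac{1+(n+\ell)t}{\ell(1+nt)},
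\end{equation}
where $\bar{a}_S=\ell^{-1}\sum_{j\in S}a_{0j}$ and $e_y=\sum_{j\leq n}\{H(y_j)/\sigma-a_{0j}\}$, with $y_j$ the $j$th component of $y$.
Let
$$
\Omega_{\nu}=\{(b,t)\in\C^2:\re t>-1/\nu\}.
$$

\begin{lem}\label{lem:hol}
Let $g$, with $|g|\leq1$, be a measurable function of the randomization and of at most $\nu$ units from each area.
Then $\E[g]$ extends holomorphically to $\Omega_{\nu}$.
On each compact subset it is bounded by $e^{Cm}$, where $C$ does not depend on $g$, on $m$ or on the covariates of areas $1,\ldots,m$.
The same holds for $\E[g\mid y_0=y]$ if $n\leq\nu$ and $g$ involves at most $\nu-n$ non-sampled units of area $0$.
\end{lem}

\begin{proof}
After the deviations and the randomization are integrated out, $\E[g]$ is the integral of a function bounded by one, and free of $(b,t)$, against a product of at most $m+1$ univariate normal densities.
The density $(2\pi w)^{-1/2}\exp\{-(x-\theta)^2/(2w)\}$ is holomorphic in $(\theta,w)$ for $\re w>0$, and it is locally dominated by an integrable function of $x$.
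The integral of its modulus is
$$
(|w|/\re w)^{1/2}\exp\{(\im\theta)^2/(2\re w)\}.
$$
For an area with $\nu'\leq\nu$ units involved, $\im\theta=\im b$ and $w=t+1/\nu'$, which has positive real part on $\Omega_{\nu}$.
In the conditional case, area $0$ contributes (\ref{cond}).
Here $\re w_{\ell}$ has the sign of $\{1+(n+\ell)\re t\}(1+n\re t)+n(n+\ell)(\im t)^2$, which is positive on $\Omega_{\nu}$ when $n+\ell\leq\nu$.
Each factor is thus bounded on compact sets, and the result follows.
\end{proof}

\begin{lem}\label{lem:two}
Let $\Omega$ be a product of two connected open subsets of $\C$, let $J\subset\Omega$ be a closed real rectangle with sides of positive length, and let $E\subset\Omega$ be compact.
There are a compact set $E'\subset\Omega$ and $\gamma>0$ such that every holomorphic $f$ on $\Omega$ with $|f|\leq1$ on $E'$ satisfies $\sup_E|f|\leq(\sup_J|f|)^{\gamma}$.
\end{lem}

\begin{proof}
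Write $J=J_1\times J_2$, and let $E_1,E_2$ be the projections of $E$.
For $l=1,2$, choose a smoothly bounded domain $O_l\supset J_l\cup E_l$ with compact closure in the $l$th factor of $\Omega$.
The two-constants theorem (Ransford, 1995, Section 4.3) states that a holomorphic function bounded by one on $O_l$ and by $\epsilon\leq1$ on $J_l$ is bounded at $\zeta$ by $\epsilon^{\chi(\zeta)}$, where $\chi$ is the harmonic measure of $J_l$ in $O_l\setminus J_l$.
Extended by one on $J_l$, the function $\chi$ is continuous and positive on $O_l$, so $\chi\geq\gamma_l>0$ on $E_l$.
Apply this in the first variable, with the second in $J_2$, and then in the second variable.
This gives the claim with $E'=\overline{O}_1\times\overline{O}_2$ and $\gamma=\gamma_1\gamma_2$.
\end{proof}

The next lemma describes one turn around the singular value of $t$.
Up to sign, it changes the probability that all units are poor into the probability that none is.

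\begin{lem}\label{lem:refl}
Let $W=(W_1,\ldots,W_{\ell})$ be the deviations from their average of $\ell$ independent normal variables with fixed means and unit variances, and let $Z\sim N(0,1)$ be independent of $W$.
For real $g$ and $\omega>0$, put
$$
\Gamma(g,\omega)=\P(\omega Z+W_j<g\text{ for all }j).
$$
Then $\Gamma$ extends holomorphically to $\C\times\{0<|\omega|<1/\ell\}$.
For real $g$ and $0<\omega<1/\ell$, the extension satisfies
$$
\Gamma(g,-\omega)=(-1)^{\ell-1}\P(\omega Z+W_j>g\text{ for all }j).
$$
\end{lem}

\begin{proof}
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.
For $\ell=1$, we have $\Gamma=\Phi(g/\omega)$ and the claim is clear.

For $\ell\geq2$, the vector $W$ has a density $f(w)$ proportional to $\exp\{-\sum_j(w_j-\E W_j)^2/2\}$ on the hyperplane $\sum_jw_j=0$.
The subset $T$ of this hyperplane on which $\max_jw_j\leq1$ is a simplex, and $\sum_jw_j^2\leq\ell(\ell-1)$ on $T$.
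Hence
$$
\Lambda(u)=u^{\ell-1}\int_Tf(uw)\,dw
$$
is entire, with $|\Lambda(u)|\leq C\exp(\ell^2|u|^2/2)$.
For $u>0$, a change of variables gives
$$
\Lambda(u)=\P(\max_jW_j\leq u),\qquad \Lambda(-u)=(-1)^{\ell-1}\P(\min_jW_j\geq-u).
$$
Since $\max_jW_j\geq0$, conditioning on $x=g/\omega-Z$ yields
$$
\Gamma(g,\omega)=\int_0^{\infty}\Lambda(\omega x)\,\varphi(x-g/\omega)\,dx .
$$
This integral converges locally uniformly for complex $g$ and $0<|\omega|<1/\ell$, and so defines the extension.
At $-\omega$ it equals
$$
(-1)^{\ell-1}\int_0^{\infty}\P(\min_jW_j\geq-\omega x)\,\varphi(x+g/\omega)\,dx .
$$
Since $\min_jW_j\leq0$, conditioning on $x=Z-g/\omega$ shows that the last integral is the stated probability.
\end{proof}


\vspace{0.3cm}\noindent
{\bf A2. Proof of Theorem \ref{thm:exact}.}\ \ \
The variable $D_S$ involves no non-sampled units outside $S$, and $|D_S|\leq2^{|S|}$.
Moreover,
\begin{equation}\label{supp}
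D_S=0\quad\text{unless }X_{0j}<h\text{ for all }j\in S .
\end{equation}
Indeed, if $j\in S$ is not poor, then $\mu[R\cup\{j\}]=\mu[R]$ for all $R$, and the terms of (\ref{DS}) cancel in pairs.

Write $\E_{\cB}[g]$ for $\E[g\ind\{y_0\in B\}]$ or for $\E[g\mid y_0=y]$, according to the kind of $\cB$.
For $d\leq L\leq r$, put
$$
F_L(b,t)=\sum_{|S|\leq L}\E_{\cB}[D_S]-(1-\alpha)\E_{\cB}[1].
$$
Lemma \ref{lem:hol}, applied term by term, shows that $F_L$ is holomorphic on $\Omega_{n+L}$, because $n+L\geq\nb$.
By hypothesis $F_r=0$ on $U$, and hence $F_r\equiv0$.
We show that $F_L\equiv0$ implies $F_{L-1}\equiv0$ whenever $L>d$.

Put $\nu=n+L\geq2$.
For real $b$ and $-1/\nu<t\leq0$, the identity $F_L=0$ reads
\begin{equation}\label{top}
F_{L-1}(b,t)=-\sum_{|S|=L}\E_{\cB}[D_S],
\end{equation}
and each term on the right is an expectation under a proper normal distribution.

Suppose first that $\cB=\{y_0\in B\}$.
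If $y_0\in B$ and $D_S\neq0$, then by (\ref{supp}) the average of the $\nu$ variables $X_{0j}$, $j\in\{1,\ldots,n\}\cup S$, is at most $H(\max(z,\bar{z}))/\sigma$.
For all large $b$, the mean of this average exceeds that bound by at least one, and its variance is $t+1/\nu$.

Suppose next that $\cB=\{y_0=y\}$.
If $D_S\neq0$, the average over $S$ is below $h$.
Since $L/\nu<1+nt\leq1$, formula (\ref{cond}) gives $\theta_S\geq h+1$ for all large $b$, uniformly in $t$, and $w_L\leq\nu^2(t+1/\nu)$.

In both cases, (\ref{top}) and the normal tail bound give, for all large $b$,
$$
|F_{L-1}(b,t)|\leq2^L\binom{r}{L}\exp\Big\{-\frac{1}{2\nu^2(t+1/\nu)}\Big\},\qquad-1/\nu<t\leq0 .
$$
Now $F_{L-1}(b,\cdot)$ is holomorphic on $\re t>-1/(\nu-1)$, and $-1/\nu$ is an interior point of this half-plane.
The last bound shows that it has a zero of infinite order there, so it vanishes identically.
This holds for all large real $b$, and therefore $F_{L-1}\equiv0$.

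By induction $F_d\equiv0$, which is (\ref{ident}).
The case $d=0$ follows from $D_{\emptyset}=\ind\{\mu^{\circ}\in I\}$.
For $|S|\leq d$, the variable $D_S$ is at most $2^{|S|}$ times the indicator of the event in (\ref{gen}), and (\ref{gen}) follows. \qed


\vspace{0.4cm}\noindent
{\bf A3. Proof of Theorem \ref{thm:lower}.}\ \ \
Write $\Delta=\Delta(I)\leq1$, and fix a closed rectangle $J\subset U$ with sides of positive length.
We call a function {\it small} on a set if it is bounded there by $e^{Cm}\Delta^{\gamma}$, for some constants $C,\gamma>0$ with the independence properties stated in the theorem.
A fixed linear combination of small functions is small.
Applying Lemma \ref{lem:two} to $e^{-Cm}f$ gives the following principle.

\begin{itemize}
\item[(P)] Let $f$ be holomorphic on a product of two planar domains, with a bound of the form $e^{Cm}$ on each compact subset.
If $f$ is small on a fixed real rectangle, then it is small on every compact subset.
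\end{itemize}

By Newton's formula,
\begin{equation}\label{newton}
\pi_k=\sum_{\ell=0}^{r}\delta_{\ell}\binom{k}{\ell},\qquad\text{where}\quad\delta_{\ell}=\sum_{k=0}^{\ell}(-1)^{\ell-k}\binom{\ell}{k}\pi_k .
\end{equation}
Each $\pi_k$ is an expectation over the randomization and the samples from areas $1,\ldots,m$.
By Lemma \ref{lem:hol}, $\delta_{\ell}$ is holomorphic on $\Omega_{\nb}$ and bounded by $e^{Cm}$ on compact subsets.
The conditional coverage equals $\sum_{\ell}\delta_{\ell}G_{\ell}$, where $G_0=1$ and
$$
G_{\ell}=\E\Big[\binom{K}{\ell}\,\Big|\,y_0=y\Big]=\sum_{|S|=\ell}\P(X_{0j}<h\text{ for all }j\in S\mid y_0=y).
$$
For $\ell\geq1$, the function $G_{\ell}$ is holomorphic on $\Omega_{n+\ell}$, and it does not depend on $m$ or $I$.
For $d\leq L\leq r$, put
$$
f_L=\sum_{\ell=0}^{L}\delta_{\ell}G_{\ell}-(1-\alpha),
$$
which is holomorphic on $\Omega_{n+L}$.
The function $f_r$ is small on $J$.
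Suppose that $L>d$ and that $f_L$ is small on $J$.
We shall show that $\delta_L$ is small on compact subsets of $\Omega_{\nb}$.
Then $f_{L-1}=f_L-\delta_LG_L$ is small on $J$, and the argument can be repeated.

Put $\nu=n+L$.
By (P), $f_L$ is small on compact subsets of $\Omega_{\nu}$.
Solving $w_L=\omega^2$ in (\ref{cond}) gives
$$
t(\omega)=-\frac1{\nu}+\frac{L^2\omega^2}{\nu(\nu-nL\omega^2)} .
$$
This function is even, holomorphic for $|\omega|<1/L$ and strictly increasing on $(0,1/L)$.
Choose $\omega_0\in(0,1/L)$ so that $\re t(\omega)>-1/(\nu-1)$ for $|\omega|<\omega_0$.
Let $\Gamma_S$ be the function of Lemma \ref{lem:refl} for the deviations of the units in $S$, and define
$$
\widetilde{f}(b,\omega)=f_{L-1}(b,t(\omega))+\delta_L(b,t(\omega))\sum_{|S|=L}\Gamma_S\big(h-\theta_S(b,t(\omega)),\,\omega\big).
$$
Since $n\leq\nb\leq\nu-1$, the functions $f_{L-1}$, $\delta_L$ and $\theta_S$ are holomorphic on $\Omega_{\nu-1}$.
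Hence $\widetilde{f}$ is holomorphic on $\C\times\{0<|\omega|<\omega_0\}$ and bounded by $e^{Cm}$ on compact subsets.
For real $b$ and $0<\omega<\omega_0$ it equals $f_L(b,t(\omega))$, so it is small on a real rectangle.
The punctured disc is connected, so (P) shows that $\widetilde{f}$ is small on all compact subsets, including those on which $\omega$ is negative.

For real $b$ and $0<\omega<\omega_0$, Lemma \ref{lem:refl} and the evenness of $t(\omega)$ give
$$
\widetilde{f}(b,\omega)-\widetilde{f}(b,-\omega)=\delta_L(b,t(\omega))\sum_{|S|=L}\big\{P_S^{\rm all}+(-1)^LP_S^{\rm none}\big\}.
$$
Here $P_S^{\rm all}$ and $P_S^{\rm none}$ are the conditional probabilities, at $(b,t(\omega))$, that all units in $S$ are poor and that none is.
As $b\to-\infty$, we have $\theta_S\to-\infty$ uniformly over $\omega\in[\omega_0/3,\omega_0/2]$.
We can therefore fix $b_1$ so that $P_S^{\rm all}\geq3/4$ for these $\omega$, all $b\in[b_1-1,b_1]$ and all $S$.
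The sum is then at least $1/2$.
Thus $\delta_L$ is small on the rectangle $[b_1-1,b_1]\times[t(\omega_0/3),t(\omega_0/2)]$, and by (P) it is small on every compact subset of $\Omega_{\nb}$, as required.

By induction, $\delta_{d+1},\ldots,\delta_r$ are small at $(b_0,t_0)$, and the first claim follows from (\ref{newton}).
If $d=0$, then $f_0=\delta_0-(1-\alpha)$ is small on $J$, and by (P) also at $(b_0,t_0)$.
This gives the second claim. \qed


\vspace{0.4cm}\noindent
{\bf A4. Proofs of Corollaries \ref{cor:lower} and \ref{cor:uncond}.}\ \ \
If $N\geq2\nb+2$, then $r\geq2d+2$.
All but at most two of the $r+1$ numbers $\pi_k^B$ are $0$ or $1$, so one of these two values is taken at least $d+1$ times.
A polynomial of degree at most $d$ agreeing with $\pi^B$ would be identically $0$ or $1$, which contradicts $\sum_k\pi_k^Bp_k=1-\alpha$.
Hence $\dist_d(\pi)\to\dist_d(\pi^B)>0$, and Theorem \ref{thm:lower} gives Corollary \ref{cor:lower}.

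For Corollary \ref{cor:uncond}, put $\pi_k'=\P(\mu\in I_m\mid N\mu=k)$ for $k=0,\ldots,N$, and let $\Delta'$ be the largest unconditional error on $U$.
Given $N\mu=k$, the number of sampled poor is hypergeometric, free of $(b,t)$ and independent of the other areas.
So $\pi_k'$ is the expectation of a $[0,1]$-valued function of $y_1,\ldots,y_m$, and the coverage is $\sum_k\pi_k'\P(N\mu=k)$.
These are the only facts about the interval that A3 uses.
Applying A3 with $0$ in place of $n$, we obtain $\dist_{\nb}(\pi')\leq e^{C_0m}(\Delta')^{\gamma}$ at the given point of $U$, for some $C_0,\gamma>0$.

Suppose that $\Delta'<e^{-(C_0+1)m/\gamma}$ along a subsequence.
Then $\dist_{\nb}(\pi')\to0$.
Since $\nb+1$ of the $\pi_k'$ tend to zero, Lagrange interpolation shows that all of them do.
The coverage then tends to zero, which contradicts $\Delta'\to0$. \qed


\vspace{0.4cm}\noindent
{\bf A5. Proof of Theorem \ref{thm:upper}.}\ \ \
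Let $\|\cdot\|$ be the maximum norm.
We use the inequality of Hoeffding (1963): an average of $M$ variables in $[0,1]$, drawn independently or without replacement, differs from its mean by more than $x$ with probability at most $2e^{-2Mx^2}$.
We also need a deterministic bound.

\begin{lem}\label{lem:U}
Let $w_1,\ldots,w_M\in[-1,1]^q$ have average $\bar{w}$.
Let $1\leq j\leq M$ and $l_1,\ldots,l_j\in\{1,\ldots,q\}$.
The average of $w_{g_1l_1}\cdots w_{g_jl_j}$ over distinct $g_1,\ldots,g_j$ is at most $(5q\lambda)^j$ in modulus, where $\lambda=\|\bar{w}\|+\sqrt{j/M}$.
\end{lem}

\begin{proof}
The coefficient of $x_{l_1}\cdots x_{l_j}$ in $\prod_g(1+x^{\top}w_g)$ is the stated average multiplied by a positive integer multiple of $\binom{M}{j}$, and $\binom{M}{j}\geq(M/j)^j$.
Put $\varrho=j/(qM\lambda)$.
Since $|1+\zeta|\leq\exp(\re\zeta+|\zeta|^2/2)$, the product is bounded for complex $x$ with $\|x\|\leq\varrho$ by
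$$
\exp(Mq\varrho\|\bar{w}\|+Mq^2\varrho^2/2)\leq e^{3j/2}.
$$
By Cauchy's inequality, the average is at most $(j/M)^je^{3j/2}\varrho^{-j}=(e^{3/2}q\lambda)^j$ in modulus.
\end{proof}

It suffices to treat large $m$.
All probabilities below are conditional on $y_0=y$, and no constant depends on $H$, $y$ or the parameters.

\medskip\noindent
{\it Step 1: Reduction to binary vectors.}\ \
Put $M=\lfloor c_0m/\{3(p+1)\}\rfloor$.
By Assumption \ref{as:design}, we can form $3M$ disjoint groups of $p+1$ areas.
In each group, the $l$th area supplies a unit with covariate $\xi_l$ for $l\leq p$, and the last area supplies a pair with covariates $\xi,\xi'$.
For each group we record $q=p+1+n$ indicators: whether each of the $p$ single units is poor, whether both units of the pair are poor, and whether the income of the first unit is below each of the $n$ components of $y$.
This gives $3M$ independent and identically distributed vectors in $\{0,1\}^q$.
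Their mean $u$ has components
$$
\Phi(-\xi_l^{\top}\beta^{\ast}),\qquad\Phi_2(-\xi^{\top}\beta^{\ast},-\xi'^{\top}\beta^{\ast};\rho),\qquad\Phi(y_j^{\ast}-\xi_1^{\top}\beta^{\ast}),
$$
where $\Phi_2$ is the standard bivariate normal distribution function.

The derivative of $\Phi_2$ in $\rho$ is the bivariate density, which is positive.
So these components determine $\beta^{\ast}$, $\rho$ and $y^{\ast}$ in turn, and the Jacobian of $\psi\mapsto u$ is block triangular and nonsingular.
This map therefore has a real analytic inverse on the open image $O$ of $\Psi$.
Each $p_k$ is the normal probability of a fixed set, with a mean and a nonsingular covariance matrix that are analytic in $\psi$.
Hence $p_k=P_k(u)$ for known positive real analytic functions $P_k$ on $O$.
Also $\pi_k^B=\Pi_k(u)$ for known locally Lipschitz functions $\Pi_k$, with $\sum_k\Pi_kP_k=1-\alpha$ on $O$.

Let $\cK'$ be the image of $\cK$.
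By compactness, there is $R\in(0,1)$ such that the closed real $R$-neighbourhood of $\cK'$ lies in $O$ and, for each $u_0\in\cK'$, every $P_k$ extends holomorphically, with $|P_k|\leq2$, to a neighbourhood of the closed polydisc with centre $u_0$ and radius $R$.

\medskip\noindent
{\it Step 2: Localization.}\ \
Fix a finite $R/32$-net of $\cK'$, contained in $\cK'$.
Let $\widetilde{u}$ be the average of the first $M$ vectors.
If no point of the net is within $R/16$ of $\widetilde{u}$, we use the trivial rule, whose coverage is exactly $1-\alpha$.
Otherwise let $u_0$ be the first such point.

Except on an event of exponentially small probability, $\|\widetilde{u}-u\|\leq R/32$.
In that case $u_0$ exists if $\psi\in\cK$, and $\|u-u_0\|\leq R/8$ whenever $u_0$ exists.
It is therefore enough to construct the interval from $u_0$ and the remaining vectors $Z_1,\ldots,Z_{2M}$, and to prove (\ref{up1}) and (\ref{up2}) for a fixed $u_0$ with $\|u-u_0\|\leq R/8$.

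Let $\widetilde{\Pi}_k$ be $\Pi_k$ composed with the projection onto the real cube with centre $u_0$ and radius $R/2$.
It is Lipschitz on $\R^q$.
For $A\subset\{1,\ldots,2M\}$ with $|A|=M$, let $\bar{Z}_A$ be the average over $A$, and let $\bar{Z}$ be the average of all $2M$ vectors.
With $A_0=\{1,\ldots,M\}$, the plug-in interval and its coverage are
$$
I^{P}=\{k:\widetilde{\Pi}_k(\bar{Z}_{A_0})>V\},\qquad {\rm CP}=\sum_k\E[\widetilde{\Pi}_k(\bar{Z}_{A_0})]P_k(u).
$$

\medskip\noindent
{\it Step 3: Estimation of the coverage.}\ \
Let $D=\lfloor\kappa M\rfloor$, where $\kappa\in(0,1)$ is chosen below, and let $Q_k$ be the Taylor polynomial of $P_k$ at $u_0$ of total degree $D$.
By Cauchy's inequality along complex lines through $u_0$, the homogeneous part of degree $j$ is at most $2^{1-j}$ in modulus on the polydisc of radius $R/2$.
On that polydisc, therefore,
\begin{equation}\label{taylor}
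|Q_k|\leq4,\qquad|Q_k-P_k|\leq2^{1-D}.
\end{equation}

Define $\widehat{Q}_k(A)$ by replacing each monomial $u_{l_1}\cdots u_{l_j}$ of $Q_k$ with the average of $Z_{g_1l_1}\cdots Z_{g_jl_j}$ over distinct $g_1,\ldots,g_j\notin A$.
It is unbiased for $Q_k(u)$ and independent of $\bar{Z}_A$.
Expanding the products shows that, for any vector $a$, this linear operation sends $\prod_s(u_{l_s}-a_{l_s})$ to the average of $\prod_s(Z_{g_sl_s}-a_{l_s})$.
Writing $\E_A$ for the average over all subsets $A$ of size $M$, we put
$$
\widehat{\rm CP}=\E_A\sum_k\widetilde{\Pi}_k(\bar{Z}_A)\widehat{Q}_k(A).
$$
By (\ref{taylor}),
\begin{equation}\label{bias}
|\E[\widehat{\rm CP}]-{\rm CP}|\leq(r+1)2^{1-D}.
\end{equation}
There are at most $q^j$ monomials of degree $j$, and their Taylor coefficients at $u_0$ are at most $2R^{-j}$ in modulus.
Since $\|Z_g-u_0\|\leq1$, we always have
\begin{equation}\label{crude}
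|\widehat{\rm CP}|\leq C_1^{D+1},
\end{equation}
with $C_1>1$ independent of $\kappa$.

A much better bound holds on the event $\mathcal{G}=\{\|\bar{Z}-u_0\|\leq R/4\}$, whose complement has probability at most $2qe^{-MR^2/16}$.
On $\mathcal{G}$, the coefficients of degree $j$ in the expansion of $Q_k$ at $\bar{Z}$ are at most $4(4/R)^j$ in modulus, by (\ref{taylor}).
Hoeffding's inequality for sampling without replacement gives $\E_A\|\bar{Z}_{A^c}-\bar{Z}\|^j\leq(C\sqrt{j/M})^j$ for all $j\geq1$.
Applying Lemma \ref{lem:U} to the vectors $Z_g-\bar{Z}$, $g\notin A$, we obtain
$$
\E_A|\widehat{Q}_k(A)-Q_k(\bar{Z})|\leq\sum_{j=1}^{D}\big(C_2\sqrt{j/M}\big)^j,
$$
with $C_2$ independent of $\kappa$.
We now fix $\kappa$ so that $C_2\sqrt{\kappa}\leq1/2$ and $\kappa\log C_1\leq R^2/32$.
The last sum is then at most $C_2M^{-1/2}\sum_{j\geq1}\sqrt{j}\,2^{1-j}$.
The Lipschitz property also gives $\E_A|\widetilde{\Pi}_k(\bar{Z}_A)-\Pi_k(\bar{Z})|\leq CM^{-1/2}$ on $\mathcal{G}$.
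Combining these bounds with (\ref{taylor}) and $\sum_k\Pi_k(\bar{Z})P_k(\bar{Z})=1-\alpha$, we find a constant $C_3>0$ with
\begin{equation}\label{fine}
|\widehat{\rm CP}-(1-\alpha)|\leq C_3M^{-1/2}\quad\text{on }\mathcal{G}.
\end{equation}

\medskip\noindent
{\it Step 4: Correction.}\ \
Put
$$
\eta=\frac{C_3M^{-1/2}}{\min(\alpha,1-\alpha)},\qquad\widehat{a}=1-\alpha+\frac{1-\eta}{\eta}\big(1-\alpha-\widehat{\rm CP}\big),
$$
where $\eta<1$ for large $m$, and let $\widetilde{a}$ be $\widehat{a}$ truncated to $[0,1]$.
With probability $1-\eta$, the interval $I_m$ is $I^P$.
Otherwise it is the whole range with probability $\widetilde{a}$ and empty with probability $1-\widetilde{a}$.
Its coverage is
$$
(1-\eta){\rm CP}+\eta\E[\widetilde{a}]=1-\alpha+(1-\eta)\big({\rm CP}-\E[\widehat{\rm CP}]\big)+\eta\E[\widetilde{a}-\widehat{a}].
$$
The middle term is exponentially small by (\ref{bias}).
By (\ref{fine}), $\widetilde{a}=\widehat{a}$ on $\mathcal{G}$.
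By (\ref{crude}) and the choice of $\kappa$, the last term is thus $O(C_1^{D}e^{-MR^2/16})=O(e^{-MR^2/32})$.
Since $M$ is of order $m$, this proves (\ref{up1}).
Finally,
$$
\P(I_m\neq I^B)\leq\eta+\sum_k\E|\widetilde{\Pi}_k(\bar{Z}_{A_0})-\Pi_k(u)|=O(M^{-1/2}),
$$
which proves (\ref{up2}). \qed


\vspace{0.8cm}
\begin{center}
{\bf References}
\end{center}

{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aomoto, K. (1977). Analytic structure of Schl\"afli function. {\it Nagoya Math. J.}, 68, 1--16.
\item Battese, G. E., Harter, R. M. and Fuller, W. A. (1988). An error-components model for prediction of county crop areas using survey and satellite data. {\it J. Amer. Statist. Assoc.}, 83, 28--36.
\item Beran, R. (1990). Calibrating prediction regions. {\it J. Amer. Statist. Assoc.}, 85, 715--723.
\item Bersson, E. and Hoff, P. D. (2022). Optimal conformal prediction for small areas. arXiv:2204.08122.
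\item Burris, K. C. and Hoff, P. D. (2020). Exact adaptive confidence intervals for small areas. {\it J. Surv. Stat. Methodol.}, 8, 206--230.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\it Ann. Statist.}, 39, 1012--1041.
\item Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2022). Coverage error optimal confidence intervals for local polynomial regression. {\it Bernoulli}, 28, 2998--3022.
\item Carlin, B. P. and Gelfand, A. E. (1990). Approaches for empirical Bayes confidence intervals. {\it J. Amer. Statist. Assoc.}, 85, 105--114.
\item Cho, Y. and Berg, E. (2022). Alternative mean square error estimators and confidence intervals for prediction of nonlinear small area parameters. arXiv:2210.12221.
\item Foster, J., Greer, J. and Thorbecke, E. (1984). A class of decomposable poverty measures. {\it Econometrica}, 52, 761--766.
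\item Hall, P. and Jing, B.-Y. (1995). Uniform coverage bounds for confidence intervals and Berry--Esseen theorems for Edgeworth expansion. {\it Ann. Statist.}, 23, 363--375.
\item Hall, P. and Maiti, T. (2006). On parametric bootstrap methods for small area prediction. {\it J. R. Stat. Soc. B}, 68, 221--238.
\item Chatterjee, S., Lahiri, P. and Li, H. (2008). Parametric bootstrap approximation to the distribution of EBLUP and related prediction intervals in linear mixed models. {\it Ann. Statist.}, 36, 1221--1245.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\it J. Amer. Statist. Assoc.}, 58, 13--30.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\it Probab. Theory Related Fields}, 113, 221--253.
\item Linnik, Yu. V. (1968). {\it Statistical Problems with Nuisance Parameters}. American Mathematical Society.
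\item Molina, I. and Rao, J. N. K. (2010). Small area estimation of poverty indicators. {\it Canad. J. Statist.}, 38, 369--385.
\item Nacu, \c{S}. and Peres, Y. (2005). Fast simulation of new coins from old. {\it Ann. Appl. Probab.}, 15, 93--115.
\item Ransford, T. (1995). {\it Potential Theory in the Complex Plane}. Cambridge University Press.
\item Sen, A. (1976). Poverty: an ordinal approach to measurement. {\it Econometrica}, 44, 219--231.
\item Stevens, W. L. (1950). Fiducial limits of the parameter of a discontinuous distribution. {\it Biometrika}, 37, 117--129.
\item Sugasawa, S. and Kubokawa, T. (2017). Adaptively transformed mixed model prediction of general finite population parameters. arXiv:1705.04136.
\item Vovk, V., Gammerman, A. and Shafer, G. (2005). {\it Algorithmic Learning in a Random World}. Springer.
\item Xie, Z. (2026). Nonparametric empirical Bayes confidence intervals. arXiv:2605.08551.
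\item Yoshimori, M. and Lahiri, P. (2014). A second-order efficient empirical Bayes confidence interval. {\it Ann. Statist.}, 42, 1233--1261.
\item Zhang, L.-C. and Tuoto, T. (2026). Conformal confidence intervals with an application to small area estimation. arXiv:2608.02766.
\end{list}
}

\end{document}
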